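# Simultaneous Lyapunov Functions Give the Exact Worst-Case Growth Rate of Stirred Strongly Parabolic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A simultaneous quadratic Lyapunov function gives only a conservative bound on the growth of a switched system. We show that the same bound is exact for a classical physical problem. A strongly parabolic linear system with constant coefficients, such as a linearized reaction-diffusion system, is stirred by an unknown smooth incompressible flow. The flow carries all components alike, and its speed and spatial period are unrestricted.

In two or more space dimensions, the supremum of the growth rates over time-periodic flows equals the best bound given by one quadratic Lyapunov function common to all values of the symbol. In three or more dimensions, if the operator is a matrix polynomial in the Laplacian, *steady* flows give the same supremum. Every finite simultaneous Lyapunov problem arises in this way from an operator of high enough order, and block diagonal Lyapunov problems arise as limits. For Lipschitz nonlinear kinetics with positive diagonal diffusion and an invariant box, we prove a corresponding exact formula for worst-case time averages. We give an example which is stable under every switching and is destabilized by a steady flow.

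## 1 Notation and preliminaries

Throughout, $d\ge2$. For $\ell>0$, $\mathbb T_\ell$ will denote the torus $(\mathbb R/2\pi\ell\mathbb Z)^d$, with Lebesgue measure normalized to have mass one. Means $\langle\cdot\rangle$, $L^p$ norms, and distributions of functions refer to this measure. A matrix is *Hurwitz* if its eigenvalues have negative real parts. We write $\alpha(M)$ for the largest real part of an eigenvalue of $M$, and $\rho$ for the spectral radius. The letters $c,C$ denote positive constants which may change from line to line.

A *flow* is a smooth vector field $v(t,x)$ on some $\mathbb T_\ell$ with $\operatorname{div}v=0$. Our basic system is

$$\partial_tu+(v\cdot\nabla)u=\mathcal Lu,\qquad \mathcal L=\sum_{|\nu|\le2m}L_\nu\partial^\nu, \tag{1}$$

where $u(t,x)\in\mathbb R^n$, $m\ge1$, and the $L_\nu$ are constant real $n\times n$ matrices. The *symbol* of $\mathcal L$ is $L(\xi)=\sum L_\nu(i\xi)^\nu$. We always assume that $\mathcal L$ is *strongly parabolic*: for some real $P_0=P_0^T>0$,

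$$L(\xi)^*P_0+P_0L(\xi)\le(C-c|\xi|^{2m})I\qquad\text{for all }\xi\in\mathbb R^d. \tag{2}$$

We call $\mathcal L$ *irreducible* if the $L_\nu$ have no common invariant subspace other than $0$ and $\mathbb R^n$. We call it *isotropic* if $\mathcal L=F(-\Delta)$, where $F$ is a real matrix polynomial of degree $m$. In the isotropic case (2) holds exactly when the leading coefficient of $F$ is Hurwitz. The main example is the reaction-diffusion system

$$\partial_tu+(v\cdot\nabla)u=D\Delta u+Au,\qquad -D\text{ Hurwitz}, \tag{3}$$

with symbol $A-|\xi|^2D$.

By standard parabolic theory, (1) is well posed in $L^2$, its solutions are smooth for $t>0$, and its solution operator $\Phi(t,s)$ is compact for $t>s$. Since $v$ is divergence free, for every constant symmetric $P$ we have

$$\frac d{dt}\langle u^TPu\rangle=\sum_{\xi\in\ell^{-1}\mathbb Z^d}\hat u(\xi)^*\bigl(L(\xi)^*P+PL(\xi)\bigr)\hat u(\xi). \tag{4}$$

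Taking $P=P_0$ gives

$$\|\Phi(t,s)\|\le Ce^{C(t-s)},\qquad\text{with $C$ independent of the flow.} \tag{5}$$

If $v$ has period $T$ in time, its *growth rate* is

$$\gamma(v)=T^{-1}\log\rho(\Phi(T,0)).$$

This includes *steady* flows, which do not depend on $t$. By compactness, $\gamma(v)>0$ means that (1) has an exponentially growing solution.

We will twice use the following fact [Kat84]. If compact operators converge in norm, then each nonzero eigenvalue of the limit is a limit of eigenvalues.

## 2 The converse problem for simultaneous Lyapunov functions

**Definition 1** *The* quadratic growth bound *of a set $\mathcal M$ of $n\times n$ matrices is*

$$\lambda^*(\mathcal M)=\inf\{\lambda\mid \text{some real }P=P^T>0\text{ has }M^*P+PM\le2\lambda P\text{ for all }M\in\mathcal M\}.$$

*If such a $P$ exists for $\lambda=0$, then $\mathcal M$ is* simultaneously Lyapunov stable *(SILS). We write $\lambda^*(\mathcal L)$ for the bound of $\{L(\xi)\mid\xi\in\mathbb R^d\}$.*

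The number $\lambda^*(\mathcal L)$ is finite, by (2) and because it is at least $\alpha(L(0))$. For the system (3) it is

$$\lambda^*(A,D)=\inf\{\lambda\mid A^TP+PA\le2\lambda P,\ \ D^TP+PD\ge0\ \text{ for some }P=P^T>0\}. \tag{6}$$

For each $\lambda$, the condition in (6) is a convex feasibility problem in one $n\times n$ matrix.

The term SILS is due to Boyd and Yang [BY89]. They reduced many robust stability tests to the search for a simultaneous or a block diagonal quadratic Lyapunov function, and showed that this search is a convex program. When the search fails, however, one learns only that a certain kind of proof is unavailable. The switched system $\dot x=M(t)x$, $M(t)\in\mathcal M$, can be stable although $\mathcal M$ is not SILS [DM99]. Its stability is governed by general convex Lyapunov functions [BT79].

Our topic is the converse question: what physical system is unstable when the convex program is infeasible? From (4) we have

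$$\gamma(v)\le\lambda^*(\mathcal L) \tag{7}$$

for every time-periodic flow. This estimate uses only incompressibility. We will show that it is nevertheless exact when the speed and spatial period of the flow are unrestricted. In particular, *the system (3) can be destabilized by a steady three-dimensional flow if and only if $\lambda^*(A,D)>0$.*

Quadratic tests are known to be exact for perturbations which are dynamic or operator valued. See Megretski and Treil [MT93], Shamma [Sha94], Ball, Groenewald and Malakorn [BGM06], and Khong and van der Schaft [KS18]. We take from this work the idea of turning a dual solution into a destabilizing perturbation. The perturbations used there can apply an essentially arbitrary contraction to a signal. A flow can only move the values of $u$ from one place to another, and it must move all components together. The main work of this paper is to overcome that restriction.

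For reaction-diffusion systems at rest, instability was described by Turing [Tur52]. Elragig and Townley [ET12] observed that a common Lyapunov function for $A$ and $-D$ excludes it. Spiegel and Zaleski [SZ84] and Vasquez [Vas04] found that shear flows can destabilize systems which are stable at rest. Instability can also be produced by giving each species its own transport network [KHD15, Rit26]. We know of no earlier necessary and sufficient condition for destabilization by a flow.

In §3 we describe the operations which fast stirring can approximate. In §4 we prove that (7) is exact over time-periodic flows. In §5 we prove the same over steady flows, for isotropic $\mathcal L$ and $d\ge3$. In §6 we apply this to arbitrary finite families and to block diagonal Lyapunov functions. In §7 we treat nonlinear kinetics on an invariant box, and in §8 we give an example.

## 3 Stirring and the convex order

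In this section the torus $\mathbb T=\mathbb T_\ell$ is fixed. Let $\pi$ be a probability measure on $\mathbb T\times\mathbb T$ with both marginals uniform. It defines a *Markov operator* $K$ by

$$\langle g\,Kf\rangle=\int g(x)f(y)\,d\pi(x,y).$$

The operator $K$ is a contraction in every $L^p$. It acts on vector functions componentwise.

For integrable $w,w':\mathbb T\to\mathbb R^n$ we write $w\preceq w'$ if $\langle\varphi(w)\rangle\le\langle\varphi(w')\rangle$ for all convex $\varphi:\mathbb R^n\to\mathbb R$. We use two published results about couplings $(Y,Y')$ of the distributions of $w$ and $w'$.

* If $w\preceq w'$, then some coupling has $\mathbf E[Y'\mid Y]=Y$ (Strassen [Str65]).
* For any norm on $\mathbb R^n$, the infimum of $\mathbf E\|Y-\mathbf E[Y'\mid Y]\|$ over couplings equals the supremum of $\langle\varphi(w)\rangle-\langle\varphi(w')\rangle$ over convex $1$-Lipschitz $\varphi$ (Gozlan, Roberto, Samson and Tetali [GRST17]).

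Any coupling yields a Markov operator. Given $(Y,Y')$, draw $x$ and $y$ independently from the uniform measure conditioned on $w(x)=Y$ and on $w'(y)=Y'$, respectively. Let $\pi$ be the distribution of $(x,y)$. Then $(Kw')(x)=\mathbf E[Y'\mid Y=w(x)]$. Consequently

$$w\preceq w'\quad\Longrightarrow\quad Kw'=w\text{ for some Markov operator }K, \tag{8}$$

and

$$\inf_K\bigl\langle\|w-Kw'\|\bigr\rangle\le\sup_{\varphi\text{ convex, 1-Lipschitz}}\bigl(\langle\varphi(w)\rangle-\langle\varphi(w')\rangle\bigr). \tag{9}$$

A *stroke* is a flow $b$ with compact time support in $(0,1)$. Its *transport operator* $U$ takes $f(0)$ to $f(1)$, where $\partial_tf+b\cdot\nabla f=0$. The next lemma is essentially known (Brown [Bro66], Brenier and Gangbo [BG03]). We prove it in the form needed here.

**Lemma 3.1** *Every Markov operator is the limit, in the weak operator topology of $L^2$, of a sequence of transport operators of strokes.*

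**Proof**

Partition $\mathbb T$ into equal cubes $Q_1,\dots,Q_M$. All the operators concerned are contractions, and dyadic step functions are dense. It is therefore enough to find a stroke which carries a volume arbitrarily close to $\pi(Q_i\times Q_j)$ from $Q_j$ to $Q_i$, for all $i,j$.

The matrix with entries $M\pi(Q_i\times Q_j)$ is doubly stochastic, so it is a convex combination of permutation matrices. For large $q$ it is thus close to a doubly stochastic matrix whose entries are multiples of $q^{-d}$. If we cut each $Q_j$ into $q^d$ small cubes, this matrix is realized by a permutation of the small cubes.

Such a permutation is a product of transpositions of cubes sharing a face. Strokes can be concatenated and preserve volume. So it suffices to realize one such transposition, outside a set of arbitrarily small measure.

Rescale the coordinates so that the two cubes are the halves $x_1<0$ and $x_1>0$ of $(-1,1)^d$. For a positive integer $p$, let

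$$H=(x_1^{2p}+x_2^{2p})^{1/p}.$$

The planar field $(-\partial_2H,\partial_1H)$ is odd and homogeneous of degree one, and its nonzero orbits are the level curves of $H$. Hence these orbits have a common period $2\tau$, and the time $\tau$ map is $(x_1,x_2)\mapsto(-x_1,-x_2)$.

Multiply this field by $\tau\,\chi_0(t)\chi_1(H)\chi_2(x_3,\dots,x_d)$. Here $\chi_0,\chi_1\in C_c^\infty(0,1)$, $\int\chi_0=1$, and $\chi_2\in C_c^\infty((-1,1)^{d-2})$; we omit $\chi_2$ if $d=2$. The result is smooth, divergence free, and supported in the two cubes. It exchanges the two cubes on the set where $\chi_1\chi_2=1$. For large $p$ and suitable cutoffs, this set fills as much of the two cubes as we wish. ■

Given a stroke $b$, let $U^\delta$ be the solution operator of (1) over $[0,\delta]$ for the accelerated flow $\delta^{-1}b(t/\delta,x)$.

**Lemma 3.2** *As $\delta\to0$, the operators $U^\delta$ are uniformly bounded and converge strongly to the transport operator $U$.*

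**Proof**

The bound follows from (5). Let $f$ be a smooth solution of the transport equation. Then $f(t/\delta)$ satisfies (1) with the forcing term $-\mathcal Lf(t/\delta)$, which is bounded in $L^2$ independently of $\delta$. Duhamel's formula and (5) give $\|U^\delta f(0)-f(1)\|=O(\delta)$. Smooth functions are dense, so the lemma follows. ■

## 4 Time-periodic flows

We now state the main result.

**Theorem 4.1** *Let $\mathcal L$ be strongly parabolic with constant coefficients, and let $d\ge2$. Then*

$$\sup\{\gamma(v)\mid \ell>0,\ v\text{ a time-periodic flow on }\mathbb T_\ell\}=\lambda^*(\mathcal L).$$

The proof has three steps. Convex duality gives a collection of waves whose total covariance grows. From these waves we build a field whose whole distribution expands, in the convex order, while the fluid is at rest. Stirring then returns the expanded field to a multiple of the original one.

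### 4.1 A dual certificate

The first step is a theorem of the alternative, of the same kind as theorem 7.1 of [BY89].

**Lemma 4.2** *Suppose $\mathcal L$ is irreducible.*

*(a) If a real nonzero $P=P^T\ge0$ satisfies $L(\xi)^*P+PL(\xi)\le2\lambda P$ for all $\xi$, then $P>0$.*

*(b) If $\lambda<\lambda^*(\mathcal L)$, there are $\xi_1,\dots,\xi_k\in\mathbb Q^d$, $z_1,\dots,z_k\in\mathbb C^n$ and $h>0$ such that, with*

$$z_j(t)=e^{tL(\xi_j)}z_j,\qquad R(t)=\operatorname{Re}\sum_jz_j(t)z_j(t)^*,$$

*we have $R(h)>e^{2\lambda h}R(0)>0$.*

**Proof**

(a) Let $Px=0$. The negative semidefinite matrix $L(\xi)^*P+PL(\xi)-2\lambda P$ has zero quadratic form at $x$, so it annihilates $x$. Thus $PL(\xi)x=0$ for all $\xi$, and hence $PL_\nu x=0$ for all $\nu$. The nullspace of $P$ is therefore invariant, and must be zero.

(b) Consider the convex cone generated by the real symmetric matrices

$$\operatorname{Re}\bigl(L(\xi)zz^*+zz^*L(\xi)^*-2\lambda zz^*\bigr),\qquad\xi\in\mathbb Q^d,\ z\in\mathbb C^n.$$

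Suppose it contains no positive definite matrix. Separating it from the open cone of positive definite matrices gives a nonzero $P\ge0$ with

$$z^*\bigl(L(\xi)^*P+PL(\xi)-2\lambda P\bigr)z\le0$$

for all $z$ and all rational $\xi$. By continuity this holds for all $\xi$. By (a), $P>0$, which contradicts $\lambda<\lambda^*(\mathcal L)$.

We can therefore choose the $\xi_j$ and $z_j$ so that $\dot R(0)-2\lambda R(0)>0$. If $R(0)x=0$ for a real $x$, then every $z_j^*x$ vanishes. This gives $x^T\dot R(0)x=0$, so $x=0$. Thus $R(0)>0$. Finally,

$$R(h)-e^{2\lambda h}R(0)=h\bigl(\dot R(0)-2\lambda R(0)\bigr)+O(h^2),$$

which is positive definite for small $h>0$. ■

### 4.2 An expanding field

An inequality between covariances does not in general imply the convex order. It does for linear images of a rotationally invariant distribution. The next lemma shows that this implication survives approximation, provided we control the support of the smaller distribution.

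**Lemma 4.3** *Let $X$ be a random vector in the open unit ball of $\mathbb R^n$. Suppose it has a positive density there, and that its distribution is invariant under orthogonal maps. Let $B$ be a matrix with $\|B\|\le\theta<1$.*

*Let $\mu_l,\mu_l'$ be probability measures with mean zero which converge weakly to the distributions of $BX$ and $X$, respectively. Suppose each $\mu_l$ is supported in $\{|x|\le\theta\}$. Then for all large $l$,*

$$\int\varphi\,d\mu_l\le\int\varphi\,d\mu_l'\qquad\text{for every convex }\varphi:\mathbb R^n\to\mathbb R.$$

**Proof**

Suppose that along a subsequence the inequality fails for convex functions $\varphi_l$. The means agree, so we may subtract affine functions and assume $\varphi_l\ge0=\varphi_l(0)$. After scaling, $\max_{|x|\le\theta}\varphi_l=1$. Thus

$$\int\varphi_l\,d\mu_l'<\int\varphi_l\,d\mu_l\le1. \tag{10}$$

Fix $r\in(0,1)$. If $|x|\le r$, the subgradient inequality shows that $\varphi_l\ge\varphi_l(x)$ on a half-space $\{y\mid e^Ty>r\}$, for some unit vector $e$. By weak convergence and compactness of the unit sphere,

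$$\liminf_l\ \inf_{|e|=1}\mu_l'\{y\mid e^Ty>r\}\ge\mathbf P(X_1>r)>0.$$

It follows from (10) that the $\varphi_l$ are uniformly bounded on $\{|x|\le r\}$.

A subsequence therefore converges, locally uniformly on the open unit ball, to a convex function $\varphi\ge0$ with $\varphi(0)=0$ and $\max_{|x|\le\theta}\varphi=1$. In particular $\mathbf E\varphi(X)>0$. Insert in the left side of (10) a continuous cutoff with compact support in the open ball. Letting $l\to\infty$, and then letting the cutoff increase to one, gives

$$\mathbf E\varphi(X)\le\mathbf E\varphi(BX)\le1.$$

On the other hand, $B/\theta$ is a contraction, and so is a convex combination of orthogonal matrices. Convexity, $\varphi(0)=0$, and the invariance of $X$ give $\mathbf E\varphi(BX)\le\theta\,\mathbf E\varphi(X)$. This is a contradiction. ■

**Lemma 4.4** *Suppose $\mathcal L$ is irreducible and $\lambda<\lambda^*(\mathcal L)$. Then there are $\ell,h>0$ and a nonzero $w\in L^2(\mathbb T_\ell;\mathbb R^n)$ such that*

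$$e^{\lambda h}w\preceq e^{h\mathcal L}w.$$

**Proof**

Take the data of lemma 4.2(b). Define real linear maps $Z_t:\mathbb C^k\to\mathbb R^n$ by

$$Z_t\zeta=\operatorname{Re}\sum_j\zeta_jz_j(t).$$

As real $n\times2k$ matrices they satisfy $Z_tZ_t^T=R(t)$. In particular $n\le2k$.

Let $\zeta$ be uniformly distributed in the unit ball of $\mathbb C^k$, and let $X$ consist of its first $n$ real coordinates. Then $X$ satisfies the hypotheses of lemma 4.3. For $t=0$ and $t=h$, the matrix $R(t)^{-1/2}Z_t$ has orthonormal rows. Hence $Z_t\zeta$ has the distribution of $R(t)^{1/2}X$.

Choose a measurable $a:\mathbb T_1\to\mathbb C^k$ with the distribution of $\zeta$. Let $\ell\to\infty$ through integers for which every $\ell\xi_j\in\mathbb Z^d$, and define on $\mathbb T_\ell$

$$\zeta^\ell_j(x)=a_j(x/\ell)\,e^{i\xi_j\cdot x},\qquad j=1,\dots,k.$$

Then $|\zeta^\ell|\le1$ almost everywhere.

We claim that $\zeta^\ell$ converges in distribution to $\zeta$. For multi-indices $p,q$, put $\eta=\sum_j(p_j-q_j)\xi_j$. Then

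$$\bigl\langle(\zeta^\ell)^p(\bar\zeta^\ell)^q\bigr\rangle=\int_{\mathbb T_1}a^p\bar a^q\,e^{i\ell\eta\cdot y}\,dy.$$

If $\eta=0$, this equals $\mathbf E\,\zeta^p\bar\zeta^q$. If $\eta\ne0$, it tends to zero by the Riemann-Lebesgue lemma. In that case $p\ne q$, so $\mathbf E\,\zeta^p\bar\zeta^q=0$ as well. All moments converge, which proves the claim.

Now set

$$w_\ell=Z_0\zeta^\ell-\langle Z_0\zeta^\ell\rangle.$$

The subtracted mean tends to zero. Both $w_\ell$ and $e^{h\mathcal L}w_\ell$ have mean zero. By Parseval's identity,

$$\bigl\|e^{h\mathcal L}(\zeta_j^\ell z_j)-\zeta_j^\ell z_j(h)\bigr\|_2^2=\sum_{s\in\mathbb Z^d}|\hat a_j(s)|^2\,\bigl|\bigl(e^{hL(\xi_j+s/\ell)}-e^{hL(\xi_j)}\bigr)z_j\bigr|^2.$$

By (2), $e^{hL(\xi)}$ is bounded in $\xi$, so this sum tends to zero by dominated convergence. Taking real parts and summing over $j$, we obtain

$$\|e^{h\mathcal L}w_\ell-Z_h\zeta^\ell\|_2\to0.$$

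Let $B=e^{\lambda h}R(h)^{-1/2}R(0)^{1/2}$. By lemma 4.2(b), $\|B\|<1$. We have shown that the two functions

$$R(h)^{-1/2}e^{\lambda h}w_\ell\qquad\text{and}\qquad R(h)^{-1/2}e^{h\mathcal L}w_\ell$$

converge in distribution to $BX$ and $X$, respectively. The matrix $e^{\lambda h}R(h)^{-1/2}Z_0$ has norm $\|B\|$, so the first function is bounded by $\|B\|+o(1)$.

Lemma 4.3 applies with any $\theta\in(\|B\|,1)$. The convex order is preserved by linear maps, so $w=w_\ell$ has the required property for large $\ell$. It is nonzero because $R(0)>0$. ■

### 4.3 Proof of theorem 4.1

By (7), we need only show that the supremum is at least $\lambda^*(\mathcal L)$. Our flows alternate rapid motion with rest, a device used by Backus [Bac58] in dynamo theory.

First suppose that $\mathcal L$ is irreducible, and let $\lambda<\lambda^*(\mathcal L)$. By lemma 4.4 and (8), there is a Markov operator $K$ with

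$$Ke^{h\mathcal L}w=e^{\lambda h}w.$$

Let $S=e^{h\mathcal L/2}$, which is compact. Then $Sw\ne0$, and $Sw$ is an eigenvector of $SKS$ with eigenvalue $e^{\lambda h}$.

By lemma 3.1 there are transport operators $U_j$ converging weakly to $K$. Multiplication on both sides by a compact operator turns bounded weak convergence into norm convergence. Hence $SU_jS\to SKS$ in norm. By lemma 3.2 we can then choose $\delta_j\to0$ so that

$$SU_j^{\delta_j}S\to SKS\quad\text{in norm.}$$

Let $v_j$ be the flow which rests for time $h/2$, performs the $j$th stroke in time $\delta_j$, rests for time $h/2$, and repeats. It is smooth, and its solution operator over one period is $SU_j^{\delta_j}S$. These operators have eigenvalues converging to $e^{\lambda h}$, and the periods converge to $h$. Hence $\liminf\gamma(v_j)\ge\lambda$. This proves the irreducible case.

The general case follows by induction on $n$. Choose coordinates in which $P_0=I$. If $\mathcal L$ is reducible, an orthogonal change of coordinates gives

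$$L(\xi)=\begin{bmatrix}L_{11}(\xi)&L_{12}(\xi)\\0&L_{22}(\xi)\end{bmatrix},$$

and both diagonal blocks satisfy (2). The solution operators are block triangular, so the growth rate of a flow for $\mathcal L$ is at least its growth rate for either diagonal block. It remains to show that

$$\lambda^*(\mathcal L)\le\max\{\lambda^*(\mathcal L_{11}),\lambda^*(\mathcal L_{22})\}.$$

Let $\lambda$ exceed this maximum. For each block, take a Lyapunov matrix for a slightly smaller rate and add a small multiple of $I$. By (2), this gives $P_i>0$ with

$$L_{ii}(\xi)^*P_i+P_iL_{ii}(\xi)-2\lambda P_i\le-c(1+|\xi|^{2m})I.$$

Since $\|L_{12}(\xi)\|\le C(1+|\xi|^{2m})$, a Schur complement shows that $P_1\oplus tP_2$ establishes the rate $\lambda$ for $\mathcal L$ when $t$ is large. ■

## 5 Steady flows

In the converse theorems cited in §2, constant multipliers are usually made necessary by allowing the perturbation to vary in time. For isotropic systems in three dimensions, no time variation is needed.

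**Theorem 5.1** *Let $\mathcal L=F(-\Delta)$ be strongly parabolic, and let $d\ge3$. Then*

$$\sup\{\gamma(v)\mid\ell>0,\ v\text{ a steady flow on }\mathbb T_\ell\}=\lambda^*(\{F(r)\mid r\ge0\}).$$

*For the system (3), this supremum is $\lambda^*(A,D)$.*

**Proof**

By (7), only the lower bound needs proof. We may take $d=3$, since flows and solutions can be extended to be constant in further variables. We use the third coordinate in place of time.

Let $\lambda<\lambda^*(\mathcal L)$. The set of symbols is the same in every dimension. So theorem 4.1 gives a planar flow $b(t,x)$, with spatial period $2\pi\ell$ and time period $T$, whose growth rate exceeds $\lambda$. For this flow, (1) has a nonzero complex solution $e^{\sigma t}\phi(t,x)$, where $\operatorname{Re}\sigma>\lambda$ and $\phi$ is smooth and $T$-periodic in $t$.

For a positive integer $q$, put $\epsilon=T/(2\pi\ell q)$ and

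$$v(x,x_3)=\bigl(b(\epsilon x_3,x),\ 1/\epsilon\bigr),\qquad x\in\mathbb R^2.$$

This is a steady flow on the three-dimensional torus $\mathbb T_{\ell q}$. Let $\psi(s,x)$ have the same periods as $\phi$. Then $e^{\sigma't}\psi(\epsilon x_3,x)$ solves (1) exactly when $\mathcal H_\epsilon\psi=\sigma'\psi$, where

$$\mathcal H_\epsilon=-\partial_s-b\cdot\nabla_x+F(-\Delta_x-\epsilon^2\partial_s^2).$$

These operators act on one fixed torus in $(s,x)$, and $\mathcal H_0\phi=\sigma\phi$. We will show that their resolvents converge in norm as $\epsilon\to0$.

For large real $z$, let $G_\epsilon$ be the Fourier multiplier with symbol

$$g_\epsilon(\omega,\xi)=(z+i\omega-F(r))^{-1},\qquad r=|\xi|^2+\epsilon^2\omega^2.$$

By (2),

$$\operatorname{Re}\,y^*P_0(z+i\omega-F(r))y\ge c(z+r^m)|y|^2,$$

so $\|g_\epsilon\|\le C/(z+r^m)$. The identity $i\omega g_\epsilon=I-(z-F(r))g_\epsilon$ then gives $|\omega|\,\|g_\epsilon\|\le C$. Together these yield

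$$\|g_\epsilon\|\le\frac C{z+|\omega|+|\xi|^2},\qquad|\xi|\,\|g_\epsilon\|\le\frac C{(z+|\omega|+|\xi|^2)^{1/2}}, \tag{11}$$

with $C$ independent of $\epsilon$ and of large $z$.

Fix $z$ so large that $\|b\cdot\nabla_xG_\epsilon\|\le1/2$ for all $\epsilon\ge0$. The symbols converge pointwise as $\epsilon\to0$, and the bounds in (11) tend to zero at infinity on the frequency lattice. Hence $G_\epsilon$ and $\nabla_xG_\epsilon$ are compact and converge in norm. The same is then true of

$$(z-\mathcal H_\epsilon)^{-1}=G_\epsilon\,(I+b\cdot\nabla_xG_\epsilon)^{-1}.$$

The limit has the eigenvalue $1/(z-\sigma)$. So for large $q$, $\mathcal H_\epsilon$ has an eigenvalue $\sigma'$ with $\operatorname{Re}\sigma'>\lambda$. Its eigenfunction is smooth, since $\mathcal H_\epsilon$ is elliptic for $\epsilon>0$. Thus $\gamma(v)>\lambda$. ■

For irreducible systems there is no undecided boundary case.

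**Corollary 5.2** *Let $\mathcal L$ be strongly parabolic and irreducible, with $d\ge2$. Exactly one of the following holds.*

*(a) The set $\{L(\xi)\mid\xi\in\mathbb R^d\}$ is SILS, and every solution of (1) is bounded in $L^2$, for every flow.*

*(b) For some time-periodic flow, (1) has an exponentially growing solution.*

*If $\mathcal L$ is isotropic and $d\ge3$, the flow in (b) can be taken steady.*

**Proof**

If $\lambda^*(\mathcal L)>0$, apply theorem 4.1 or 5.1. Otherwise, take Lyapunov matrices of trace one for a sequence of rates decreasing to zero. A limit point is nonzero, positive semidefinite, and satisfies the inequalities with $\lambda=0$. It is positive definite by lemma 4.2(a), and (4) gives boundedness. ■

**Remark**

Take $\mathcal L=\Delta-\sum_jB_j\partial_j$, where the $B_j$ have no common nontrivial invariant subspace. Letting $\xi\to0$ shows that (a) holds exactly when some $P>0$ makes every $PB_j$ symmetric. For these systems, symmetrizability in the sense of Friedrichs [Fri54] is therefore necessary and sufficient for stability under all flows.

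## 6 Simultaneous and structured Lyapunov stability

Every finite simultaneous Lyapunov problem is the exact answer to a stirring problem.

**Theorem 6.1** *For any real $n\times n$ matrices $A_1,\dots,A_k$ there is a strongly parabolic operator $F(-\Delta)$ of order $8k$, on $n$ components, whose growth rates over steady three-dimensional flows have supremum $\lambda^*(\{A_1,\dots,A_k\})$.*

**Proof**

Let $\lambda_0=\lambda^*(\{A_1,\dots,A_k\})$ and $\omega(r)=\prod_{j=1}^k(r-j)$. Let $h_j$ be the polynomial of degree at most $2k-1$ with $h_j(i)=\delta_{ij}$ and $h_j'(i)=0$ for $i=1,\dots,k$. Then $\sum_jh_j^2=1+\omega^2q$, where $q$ is a polynomial of degree at most $2k-2$.

Choose $M>0$ with $M(1+r^{2k})\ge(|\lambda_0|+1)|q(r)|$ for all real $r$, and put

$$F(r)=\sum_jh_j(r)^2A_j-M\omega(r)^2(1+r^{2k})I.$$

This polynomial has degree $4k$ and leading coefficient $-MI$. Since $F(j)=A_j$, its quadratic growth bound is at least $\lambda_0$.

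Conversely, suppose $P$ establishes a rate $\lambda\in(\lambda_0,\lambda_0+1]$ for all the $A_j$. Then

$$F(r)^TP+PF(r)\le2\bigl(\lambda+\omega^2[\lambda q-M(1+r^{2k})]\bigr)P\le2\lambda P.$$

The two bounds therefore agree, and theorem 5.1 applies. ■

This covers in particular the vertex matrices in the absolute stability test of [BY89, theorem 5.2].

Block diagonal Lyapunov functions already appear for second order systems. Let $\mathbf S=\bigoplus_{i=1}^k\mathbb R^{n_i\times n_i}$, and let

$$\lambda_{\mathbf S}(A)=\inf\{\lambda\mid A^TP+PA\le2\lambda P\text{ for some }P=P^T>0\text{ in }\mathbf S\}.$$

**Theorem 6.2** *Let $d\ge3$. The supremum of the growth rates of (3), over all steady flows and all $D=\bigoplus_id_iI_{n_i}$ with $d_i>0$, equals $\lambda_{\mathbf S}(A)$. Moreover, for $D_t=\bigoplus_it^iI_{n_i}$,*

$$\lim_{t\to\infty}\lambda^*(A,D_t)=\lambda_{\mathbf S}(A).$$

**Proof**

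Every positive definite $P\in\mathbf S$ satisfies $DP+PD>0$, so $\lambda^*(A,D)\le\lambda_{\mathbf S}(A)$. By theorem 5.1 it suffices to prove the limit formula.

Let $\lambda>\liminf_t\lambda^*(A,D_t)$. Along a sequence $t\to\infty$, choose $P_t$ feasible in (6) for $\lambda$ and $D_t$. Let $B_t$ be the positive square root of the block diagonal part of $P_t$, and let $E_t=B_t^{-1}P_tB_t^{-1}$.

The diagonal blocks of $E_t$ are identities, and $D_tE_t+E_tD_t\ge0$. So for $i\ne j$ its $(i,j)$ block has norm at most

$$\frac{2\sqrt{t^it^j}}{t^i+t^j}\le\frac2{\sqrt t}.$$

Thus $E_t\to I$.

The matrix $M_t=E_t^{1/2}B_tAB_t^{-1}E_t^{-1/2}$ is similar to $A$ and satisfies $M_t+M_t^T\le2\lambda I$. Its symmetric part is bounded, since it is bounded above and has fixed trace. Its skew part is then bounded as well, because in the Frobenius norm

$$\operatorname{Tr}A^2=\|\operatorname{sym}M_t\|_F^2-\|\operatorname{skew}M_t\|_F^2.$$

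It follows that $B_tAB_t^{-1}-M_t\to0$. Hence $B_t^2\in\mathbf S$ establishes the rate $\lambda+o(1)$ for $A$, and $\lambda_{\mathbf S}(A)\le\lambda$. ■

**Remark**

For two species the criterion has a closed form. Shorten and Narendra [SN02] proved that Hurwitz $2\times2$ matrices $A_1,A_2$ have a strict common quadratic Lyapunov function exactly when all convex combinations of $A_1,A_2$ and of $A_1,A_2^{-1}$ are Hurwitz. Applying this to $A-\lambda I$ and $-D$ gives

$$\lambda^*(A,D)=\sup_{r\ge0}\ \max\{\alpha(A-rD),\ \alpha(A-rD^{-1})\}\qquad(n=2).$$

The first term is Turing's mechanism. The second corresponds to shear dispersion, whose effective diffusivity is inversely proportional to the molecular one [Tay53]. With two species, no flow produces faster growth than the larger of these two terms.

## 7 Nonlinear kinetics

We now consider

$$\partial_tu+(v\cdot\nabla)u=D\Delta u+f(u), \tag{12}$$

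where $D$ is diagonal with positive diagonal entries. Let $Q\subset\mathbb R^n$ be a product of nondegenerate compact intervals. We assume that $f$ is Lipschitz on $Q$, with $f_i\ge0$ on the lower $i$th face and $f_i\le0$ on the upper one. By the maximum principle, solutions which start in $Q$ remain there [CCS77].

Let $g:Q\to\mathbb R$ be Lipschitz. It might be a reaction yield, or the squared distance from an equilibrium. Define

$$\beta_T=\sup\ \frac1T\int_0^T\langle g(u(t))\rangle\,dt,$$

where the supremum is over all tori, all flows, and all measurable initial data with values in $Q$.

The counterpart of the constraint on $P$ in (6) is

$$\mathcal V=\{V\in C^2(Q)\mid D\nabla^2V+\nabla^2V\,D\ge0\text{ on }Q\}.$$

**Theorem 7.1** *Under these assumptions, for $d\ge2$,*

$$\lim_{T\to\infty}\beta_T=\inf_{T>0}\beta_T=\inf_{V\in\mathcal V}\ \max_{y\in Q}\ \bigl(g(y)+\nabla V(y)^Tf(y)\bigr). \tag{13}$$

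For an ordinary differential equation, the corresponding formula with no constraint on $V$ is due to Tobasco, Goluskin and Doering [TGD18]. When $D$ is scalar, $\mathcal V$ consists of the convex functions, in keeping with the role of convexity in the theory of reaction with mixing [FH97]. The point of (13) is that, for the infinite dimensional system (12), it is enough to search over functions of $n$ variables.

**Proof**

Let $\beta^*$ denote the right side of (13). For $V\in\mathcal V$, integration by parts gives

$$\frac d{dt}\langle V(u)\rangle=\langle\nabla V(u)^Tf(u)\rangle-\sum_j\langle\partial_ju^T\nabla^2V(u)D\,\partial_ju\rangle\le\langle\nabla V(u)^Tf(u)\rangle.$$

Since $V$ is bounded, $\limsup_T\beta_T\le\beta^*$. It remains to fix $T$ and prove $\beta^*\le\beta_T$.

We use the $\ell^1$ norm on $\mathbb R^n$. Let $\kappa>0$ be a Lipschitz constant for $f$ and $g$, and let $S_t$ be the solution map of (12) with $v=0$. Duhamel's formula gives

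$$\|S_tu-S_tu'\|_1\le\|e^{tD\Delta}(u-u')\|_1+\kappa\int_0^t\|S_su-S_su'\|_1\,ds.$$

By Gronwall's inequality, $S_t$ has Lipschitz constant $e^{\kappa t}$ in $L^1$. The heat semigroup is compact, so the same inequality shows that for $t>0$, $S_t$ takes weakly convergent $Q$-valued sequences to strongly convergent ones.

*Step 1: an inequality for each field.* Let $N$ be a positive integer, and put

$$h=T/N,\qquad G(u)=\int_0^h\langle g(S_tu)\rangle\,dt.$$

Given a $Q$-valued $u$ and a Markov operator $K$, define $u_0=u$ and $u_{i+1}=KS_hu_i$. We claim that

$$\sum_{i=0}^{N-1}G(u_i)\le T\beta_T. \tag{14}$$

First let $K$ be a transport operator. Alternate rests of length $h$ with strokes of length $\delta$. The reaction contributes $O(\delta)$ during a stroke, so (14) follows from lemma 3.2 as $\delta\to0$.

For general $K$, approximate it as in lemma 3.1. By induction on $i$ and the continuity property of $S_h$ above, the iterates converge weakly. The values of $G$ then converge, which proves (14).

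Put $e=\|u-KS_hu\|_1$. Then $\|u_{i+1}-u\|_1\le\exp(\kappa h)\|u_i-u\|_1+e$, so $\|u_i-u\|_1\le N\exp(\kappa T)\,e$. Hence

$$|G(u_i)-G(u)|\le\Lambda e,\qquad\Lambda=\kappa T\exp(2\kappa T).$$

Note that $\Lambda$ does not depend on $N$. By (14), $G(u)-\Lambda e\le h\beta_T$ for every $K$.

Let $\mathcal C$ be the set of convex $\Lambda$-Lipschitz functions on $Q$ which vanish at its center. It is convex and compact in $C(Q)$. Define

$$\Psi_u(V)=G(u)+\langle V(S_hu)\rangle-\langle V(u)\rangle.$$

By (9),

$$\min_{V\in\mathcal C}\Psi_u(V)\le h\beta_T. \tag{15}$$

*Step 2: one function for all profiles.* Call $u$ a *profile* if it is $Q$-valued, periodic, and depends only on $x_1$. Let $u^1,\dots,u^r$ be profiles with periods $p_1,\dots,p_r$, and let $\theta_1,\dots,\theta_r$ be positive weights with sum one. Form a periodic profile $u$ by concatenating $\lfloor M\theta_i/p_i\rfloor$ periods of $u^i$, for $i=1,\dots,r$.

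If $u=u^i$ on $[a,b]$, then for $0\le t\le h$,

$$\|(S_tu-S_tu^i)(x_1)\|\le C\bigl(e^{a-x_1}+e^{x_1-b}\bigr),$$

with $C$ independent of $M$. Indeed, this bound holds at $t=0$, and the scalar heat semigroups multiply the weight on the right by constants. So the bound follows from Gronwall's inequality in the weighted supremum norm.

The integrated error on each piece is thus bounded, while the period of $u$ is $M+O(1)$. As $M\to\infty$, therefore, $\Psi_u\to\sum_i\theta_i\Psi_{u^i}$ uniformly on $\mathcal C$.

So (15) holds for every finite convex combination of these continuous affine functions. The minimax theorem and compactness of $\mathcal C$ now give one $V_N\in\mathcal C$ with $\Psi_u(V_N)\le h\beta_T$ for all profiles $u$.

Sum this inequality along $u,S_hu,S_{2h}u,\dots$, and let $N\to\infty$ through a subsequence on which $V_N$ converges uniformly to some $V\in\mathcal C$. We obtain

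$$\langle V(S_tu)\rangle-\langle V(u)\rangle+\int_0^t\langle g(S_su)\rangle\,ds\le t\beta_T \tag{16}$$

for all profiles $u$ and all $t\ge0$.

*Step 3: pointwise conditions.* Constant profiles in (16) give

$$g+\nabla V^Tf\le\beta_T\qquad\text{almost everywhere in }Q. \tag{17}$$

Next let $y\pm a\in Q$, and take $u=y+a\cos kx_1$ and $t=\tau/k^2$. Then $S_tu=y+e^{-\tau D}a\cos kx_1+O(t)$ uniformly. Letting $k\to\infty$ in (16) gives

$$\int_0^{2\pi}V(y+e^{-\tau D}a\cos s)\,ds\le\int_0^{2\pi}V(y+a\cos s)\,ds. \tag{18}$$

Let $V_\eta$ be a mollification of $V$ at scale $\eta$, defined at the points of $Q$ whose distance from the boundary exceeds $\eta$. It inherits (18) for small $a$. Expanding to second order in $a$ gives

$$e^{-\tau D}\,\nabla^2V_\eta\,e^{-\tau D}\le\nabla^2V_\eta.$$

Letting $\tau\to0$ gives $D\nabla^2V_\eta+\nabla^2V_\eta D\ge0$. From (17) and the Lipschitz bounds on $V$, $f$ and $g$, we also have $g+\nabla V_\eta^Tf\le\beta_T+O(\eta)$.

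Finally, compose $V_\eta$ with a homothety of ratio $1-O(\eta)$ about the center of $Q$, chosen so that the result is defined on all of $Q$. This function lies in $\mathcal V$ and still satisfies the last inequality with an error $O(\eta)$. Thus $\beta^*\le\beta_T$. ■

## 8 An example

Consider the activator-inhibitor system (3) with

$$A=\begin{bmatrix}1&-2\\2&-3\end{bmatrix},\qquad D=\begin{bmatrix}p&0\\0&1\end{bmatrix},\qquad p\ge1.$$

For $r\ge0$, the matrix $A-rD$ has negative trace and determinant $pr^2+(3p-1)r+1>0$. So the system is stable at rest.

A flow changes wave numbers, which suggests testing the switched system

$$\dot x=(A-r(t)D)x,\qquad r(t)\ge0.$$

This system is also stable for every $p\ge1$. To see this, consider the norm

$$W(x)=\max\{|x_1|,\ |x_2|,\ |x_2-\tfrac32x_1|\}.$$

Its unit ball is the hexagon with vertices $\pm(0,1)$, $\pm(1,1)$, $\pm(1,\tfrac12)$. At these vertices the two vector fields are as follows.

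| $x$ | $Ax$ | $-Dx$ |
|---|---|---|
| $(0,1)$ | $(-2,-3)$ | $(0,-1)$ |
| $(1,1)$ | $(-1,-1)$ | $(-p,-1)$ |
| $(1,\frac12)$ | $(0,\frac12)$ | $(-p,-\frac12)$ |

Each vector lies in the tangent cone of the hexagon at its vertex. Hence $W$ is nonincreasing under every switching.

Now we apply the quadratic test. With $P=\begin{bmatrix}5&-3\\-3&5\end{bmatrix}$ we have

$$A^TP+PA=\begin{bmatrix}-2&6\\6&-18\end{bmatrix}\le0,\qquad DP+PD=\begin{bmatrix}10p&-3(p+1)\\-3(p+1)&10\end{bmatrix}.$$

The second matrix is positive semidefinite for $1\le p\le9$. In this range every solution is bounded, for every flow.

Suppose instead that $p>9$. Any $P$ with $DP+PD\ge0$ also has $D^{-1}P+PD^{-1}\ge0$. Hence $\lambda^*(A,D)\ge\alpha(A-rpD^{-1})$ for all $r\ge0$. But

$$\det(A-rpD^{-1})=pr^2+(3-p)r+1$$

is negative at $r=(p-3)/(2p)$. So $\lambda^*(A,D)>0$, and by theorem 5.1 some steady three-dimensional flow produces exponential growth.

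The threshold is therefore exactly $p=9$. The quadratic test is conservative for the switched system, and exact for the stirred one. For the diagonal structure we have $\lambda_{\mathbf S}(A)=1$, attained at $P=I$. By theorem 6.2, the worst-case growth rate tends to $1$ as $p\to\infty$.

## 9 Conclusion

For strongly parabolic systems with constant coefficients, the simultaneous quadratic Lyapunov bound is the true worst-case growth rate under incompressible stirring. Time-periodic flows approach it in dimension two or more, and steady flows approach it for isotropic systems in dimension three or more. Block diagonal Lyapunov functions have the same meaning when the diffusivities of the blocks are also unknown. In these problems, a positive optimal value in the Lyapunov test proves that a destabilizing flow exists.

Our suprema allow arbitrary spatial periods and speeds, and we have not estimated how large these must be. The results do not settle the case of steady planar flows, or of steady flows for anisotropic systems.
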